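# The Price of Partitioning: Optimal Relay Design for Distributed Partitioned Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed partitioned optimization, a block of variables is stored and exchanged only by the nodes whose objectives depend on it. This saves memory, but the resulting communication matrix can be far worse conditioned than the network itself. We ask how much of the network's conditioning a few additional copies of each block can recover. Consider a network with $m$ nodes, bounded degree and condition number $\chi$, in which each objective depends on at most $\omega$ blocks. Let each block have an $\varepsilon$-fraction of extra copies, and let each node hold at most $R\ge 2\log_2 m$ of them. We construct a communication matrix with condition number $O(B^2)$, where $B=(\sqrt\chi/\varepsilon+\omega\chi/R)\ln m$, and show that this is optimal in the worst case up to a constant factor. Consequently, the optimal number of communication rounds for smooth strongly convex problems is $\Theta(B\sqrt{L/\mu}\,\ln(1/\delta))$, where $\delta$ is the accuracy.

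**Keywords:** Partitioned optimization, Convex optimization, Gossip matrices, Network design, Lower complexity bounds

## 1. Introduction

Distributed optimization is used when the data of a problem are spread over a network, as in power system estimation, sensor localization and large-scale learning. Each node knows one term of the objective and talks only to its neighbors. If every node keeps the whole decision vector, the role of the network is well understood: optimal methods need a number of rounds proportional to $\sqrt\chi$, where $\chi$ is the condition number of the network's Laplacian (Scaman et al., 2017; Kovalev et al., 2020).

In partitioned problems, each term depends on only a few blocks of variables. Chezhegov et al. (2022) give each block its own subnetwork, formed by the nodes that depend on it, and combine the Laplacians of these subnetworks into one matrix $\mathbf W$. Standard methods then run with $\chi(\mathbf W)$ in place of $\chi$. On their ring of cliques this saves both memory and rounds. However, a subnetwork need not inherit the connectivity of the network, and $\chi(\mathbf W)$ can be of order $m^2$ while $\chi$ is bounded. A natural remedy is to let some other nodes, which we call *relays*, keep a copy of the block. *How small can $\chi(\mathbf W)$ be made with a given budget of relays?*

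Mota et al. (2015) add relays along Steiner trees to make the subnetworks connected. Bianchi and Grammatico (2024) treat the placement of copies as a general design choice and prove convergence for connected designs. In distributed computing, low-congestion shortcuts (Ghaffari and Haeupler, 2016) reduce the diameters of many subgraphs at once. They exist with congestion and diameter bounded by the mixing time, up to polylogarithmic factors (Ghaffari et al., 2017). Spectral network design (Kolla et al., 2010; Lau and Zhou, 2020) selects a few edges that improve the spectral gap on a fixed set of nodes.

These results leave our question open. The works on optimization do not bound the condition number in terms of the budget. A small diameter does not imply a small condition number. Methods for a fixed node set do not account for the nodes that new paths bring in. To our knowledge, no trade-off between the number of relays and $\chi(\mathbf W)$ was known. We determine the worst-case trade-off up to a constant factor. Our construction cuts each subnetwork into pieces and joins them by paths drawn from electrical flows. The Kadison–Singer theorem lets us select the paths without losing a logarithm.

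We prove optimality on a two-level network, in which bundles of long paths communicate through an expander. The matching bounds show that total memory and per-node memory play different roles. With twice the minimal total memory, partitioning costs only a factor $\ln m$ in rounds compared with full replication. If each node may relay only $O(\ln m)$ blocks, the number of rounds becomes linear in $\chi$, so the usual square-root acceleration is lost.

Section 2 defines relay designs, gives an example and proves the upper bound. Section 3 presents the worst-case network and the consequences for optimization. The longer proofs are in the Appendix.

### 1.1 Notation

Graphs are undirected and have positive edge weights $w_e$. The Laplacian is defined by $f^\top\mathbf L(\mathcal G)f=\sum_{e=xy}w_e(f(x)-f(y))^2$, and we call this quantity the *energy* of $f$. Distances count edges and ignore weights. We write $\lambda_{\max}$ and $\lambda^+_{\min}$ for the largest and the smallest positive eigenvalue, and $\chi(\cdot)$ for their ratio. Matrix norms are spectral, and inequalities between vectors or matrices are entrywise. The constants in $O$, $\Omega$ and $\Theta$ are absolute.

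We fix connected unweighted expanders $\mathcal F_k$, one on $k$ vertices for each $k\ge1$. They have degree at most $d$, and $\lambda_{\min}^+(\mathbf L(\mathcal F_k))\ge\gamma$ for $k\ge2$, where $d$ and $\gamma>0$ are absolute constants (see, e.g., Alon, 2021).

## 2. Partitioned optimization with relays

### 2.1 The proposed design

Let $\mathcal G$ be a connected network with $m\ge3$ nodes, and let $\chi=\chi(\mathbf L(\mathcal G))$. The problem is
$$\min_{x^1,\dots,x^n}\ \sum_{i=1}^m \tilde f_i\big(x^{[\mathcal N_i]}\big),\tag{1}$$
where node $i$ holds $\tilde f_i$, which depends on the blocks $x^\ell$ with $\ell\in\mathcal N_i$. We assume $|\mathcal N_i|\le\omega$. The nodes of $\mathcal V^\ell=\{i:\ell\in\mathcal N_i\}$ are the *owners* of block $\ell$, and some block has at least two owners. As in Chezhegov et al. (2022), the owners of each block induce a connected subgraph. We fix a spanning tree $\mathcal T^\ell$ of it, and let $\Delta$ bound the degrees of these trees.

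A *design* assigns to each block a connected subgraph $\mathcal H^\ell$ of $\mathcal G$, with arbitrary positive weights, on a node set $\mathcal U^\ell\supseteq\mathcal V^\ell$. Every node of $\mathcal U^\ell$ keeps a copy of $x^\ell$, and the nodes of $\mathcal U^\ell\setminus\mathcal V^\ell$ are the relays of the block. We call it an *$(\varepsilon,R)$-design* if

- $|\mathcal U^\ell|\le(1+\varepsilon)|\mathcal V^\ell|$ for every block, and
- every node is a relay of at most $R$ blocks, where $R=\infty$ is allowed.

Let $\mathbf x$ collect all copies, and let $F(\mathbf x)$ be the sum of the $\tilde f_i$, each evaluated at the copies of node $i$. Then (1) is equivalent to
$$\min F(\mathbf x)\quad\text{s.t.}\quad\mathbf W\mathbf x=0,\qquad \mathbf W=\operatorname{diag}\big(\mathbf L(\mathcal H^1),\dots,\mathbf L(\mathcal H^n)\big).\tag{2}$$
Without relays this is the matrix of Chezhegov et al., up to zero rows and columns and the order of coordinates. Its spectrum is the union of the spectra of its blocks. Put
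$$B=\Big(\frac{\sqrt\chi}{\varepsilon}+\frac{\omega\chi}{R}\Big)\ln m .$$

**Theorem 1.** *For every network and family of blocks as above, every $\varepsilon\in(0,1]$ and every $R\ge2\log_2m$, there is an $(\varepsilon,R)$-design with*
$$\chi(\mathbf W)=O\big(B(B+\Delta)\big).$$
*Each $\mathcal H^\ell$ has at most $(1+\varepsilon)|\mathcal V^\ell|$ edges.*

The bound is $O(B^2)$ whenever $\Delta=O(B)$. It does not depend on the number of blocks or on the sizes and diameters of the owner sets. The traffic per round is also nearly minimal, since connecting the owners already takes $|\mathcal V^\ell|-1$ edges.

### 2.2 Example

We use a standard estimate. If a connected weighted graph $\mathcal H$ on a node set $\mathcal U$ contains two sets of $s$ nodes at distance at least $\rho$, then
$$\chi(\mathbf L(\mathcal H))\ge \frac{s\rho^2}{2|\mathcal U|}.\tag{3}$$
Indeed, let $f$ be the distance to the first set. Its energy is at most $\frac12\operatorname{tr}\mathbf L(\mathcal H)\le\frac12|\mathcal U|\lambda_{\max}$. On all of one of the two sets, $f$ differs from its mean by at least $\rho/2$.

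Now join a bounded-degree expander on $m/2$ nodes to a path on $m/2$ nodes by a perfect matching. This network has $\chi=O(1)$. Let one block be owned by the nodes of the path. Without relays, (3) gives $\chi(\mathbf W)=\Omega(m^2)$ for every choice of weights. With one percent more copies, Theorem 1 gives $\chi(\mathbf W)=O(\ln^2m)$.

### 2.3 Spectrum of $\mathbf W$

We derive Theorem 1 from Lemmas 2–4, which are proved in Appendices A–C. Put
$$h=4\sqrt\chi\ln m,\qquad g=5\chi\ln m,\qquad b=\Big\lceil\frac{6dh}{\varepsilon}+\frac{18d\omega g}{R}\Big\rceil=\Theta(B).$$

The first lemma supplies random paths that are short and well spread.

**Lemma 2.** *Let $\chi\le m^2$. There are a nonnegative $m\times m$ matrix $K$ and, for all nodes $u\neq v$, a random simple path $P_{uv}$ from $u$ to $v$, such that*
$$\Pr[x\in P_{uv}]\le K_{ux}+K_{vx},\qquad K\mathbf 1\le h\mathbf 1,\qquad \|K\|\le h,\qquad K^\top\mathbf 1\le g\mathbf 1 .$$

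The second lemma replaces random paths by fixed ones while respecting given node prices $z$.

**Lemma 3.** *Let $P_1,\dots,P_J$ be random simple paths and let $Q_{jx}=\Pr[x\in P_j]$. Suppose that $Q\mathbf 1\le2h\mathbf 1$ and $\|Q\|^2\le2h$. For every vector $z\ge0$, one can choose an outcome of each $P_j$ so that the path–node incidence matrix $A$ satisfies*
$$A\mathbf 1\le12h\mathbf 1,\qquad Az\le6Qz,\qquad\|A\|^2=O(h).\tag{4}$$

Next we decide which nodes to connect. Fix a block and root its tree $\mathcal T^\ell$. If the tree has at most $3b$ edges, it forms a single *piece* and receives no paths. This is always the case when $\chi>m^2$.

Otherwise, repeat the following step while more than $3b$ edges remain. Take a deepest node with at least $b$ edges below it. Each of its branches has at most $b$ edges, so some of the branches together have between $b$ and $2b$ edges. Cut them off as a piece. What remains at the end is the last piece.

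This yields edge-disjoint subtrees $T_1,\dots,T_k$, each with between $b$ and $3b$ edges. Let $o_i$ be the top node of $T_i$ and let $S_i$ be the set of its other nodes. A node lies in $S_i$ exactly when the edge to its parent lies in $T_i$, so the sets $S_i$ are disjoint.

**Lemma 4.** *For each edge $j=\{i,i'\}$ of $\mathcal F_k$, let $P_j$ be a simple path from $S_i$ to $S_{i'}$ with at most $2b$ nodes. Suppose that the incidence matrix of these paths satisfies $\|A\|^2=O(b)$. Then the union $\mathcal H$ of the tree and the paths can be weighted so that*
$$\lambda_{\max}(\mathbf L(\mathcal H))=O(1),\qquad\lambda^+_{\min}(\mathbf L(\mathcal H))=\Omega\Big(\frac1{b(b+\Delta)}\Big).$$
*The same holds for a single piece with at least one edge and no paths.*

**Proof of Theorem 1.** Consider a block with $k\ge2$ pieces. For each edge $j=\{i,i'\}$ of $\mathcal F_k$, draw $u\in S_i$ and $v\in S_{i'}$ uniformly and set $P_j=P_{uv}$.

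Let $M$ be the matrix with rows $\mathbf 1_{S_i}/|S_i|+\mathbf 1_{S_{i'}}/|S_{i'}|$. Its row sums equal $2$ and its column sums are at most $d/b$, so $\|M\|^2\le2d/b$. Lemma 2 gives $0\le Q\le MK$. Hence $Q\mathbf 1\le2h\mathbf 1$ and $\|Q\|^2\le2dh^2/b\le2h$, so Lemma 3 applies.

Whatever the prices, Lemma 3 gives at most $dk/2$ paths, each with at most $12h\le2b$ nodes. Since $k\le|\mathcal V^\ell|/b$, the paths contain at most
$$6dh|\mathcal V^\ell|/b\le\varepsilon|\mathcal V^\ell|$$
nodes and at most as many edges. The bounds of Lemma 4 are uniform over the blocks, so $\chi(\mathbf W)=O(b(b+\Delta))$.

It remains to choose the prices so that no node is overloaded. We use exponential prices, as in online routing (Aspnes et al., 1997). For block $\ell$, let $q^\ell=6Q^\top\mathbf 1$, which does not depend on the prices, and let $Y^\ell$ be the set of nodes on the chosen paths. For a single piece put $q^\ell=0$ and $Y^\ell=\emptyset$. By Lemma 2,
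$$\sum_\ell q^\ell\le\frac{6d}{b}K^\top\sum_\ell\mathbf 1_{\mathcal V^\ell}\le\frac{6d\omega g}{b}\mathbf 1\le\frac R3\mathbf 1 .$$

Process the blocks in order, starting from $\pi^0=\mathbf 1$. For block $\ell$ use the prices $z_x=\pi^{\ell-1}_x/(1+q^\ell_x)$. Then set $\pi_x^\ell=2z_x$ for $x\in Y^\ell$ and $\pi^\ell_x=z_x$ otherwise. By (4), $\sum_{x\in Y^\ell}z_x\le\langle q^\ell,z\rangle$, and so
$$\sum_x\pi^\ell_x\le\sum_x(1+q_x^\ell)z_x=\sum_x\pi_x^{\ell-1}\le m .$$
If $x$ belongs to $c$ of the sets $Y^\ell$, then $\pi_x^n\le m$ gives
$$2^c\le m\prod_\ell(1+q_x^\ell)\le m\,e^{R/3}\le2^R.$$
Thus $c\le R$. ∎

**Remark 5.** Given the trees, a central planner can compute the design in polynomial time. The only step beyond linear algebra and elementary graph algorithms is the signing in Appendix B, which is done by the algorithm of Ezeunala and Jiang (2026).

**Remark 6.** Take $\omega=\varepsilon=1$ and $R=\sqrt\chi+2\log_2m$. Since $\mathcal F_k$ has logarithmic diameter, the graphs $\mathcal H^\ell$ are shortcuts with congestion $O(\sqrt\chi+\ln m)$ and diameter $O(\sqrt\chi\ln^2m)$, for any $\Delta$. On regular graphs, this replaces the mixing time in the existence bound of Ghaffari et al. (2017) by its square root.

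## 3. Worst-case example: expander of bundles

Fix $\chi_0\ge1$, an integer $\omega\ge1$, $\varepsilon\in(0,1]$ and $R\in[1,\infty]$. Let the size parameter $N$ be at least $\chi_0\omega/\varepsilon$ and at least a large absolute constant. Put
$$r=\lceil\sqrt{\chi_0}\rceil,\qquad\theta=\max\Big\{\frac1\varepsilon,\frac{\omega r}R\Big\},\qquad\sigma=\max\Big\{1,\Big\lfloor\frac{\theta}{8(6+d)}\Big\rfloor\Big\}.$$
The network has two levels. Its lower level is in the spirit of the parallel paths of Das Sarma et al. (2012).

*Upper level.* Let $X$ be a connected 6-regular graph on $k=\Theta(N^3)$ vertices, with girth at least $\frac23\log_5k$ and $\lambda_{\min}^+(\mathbf L(X))\ge1$ (Lubotzky et al., 1988). Put $D=4\lfloor(\ln k)/400\rfloor$. By Petersen's theorem, the vertices of $X$ are covered by disjoint cycles. From these cycles we cut at least $k/(2D)$ disjoint *segments* of $D$ consecutive vertices. The girth is at least $2D$, so each segment is a shortest path. Let $Z$ be the Cartesian product of $X$ and $\mathcal F_\sigma$. It has degree at most $6+d$, and $\lambda_{\min}^+(\mathbf L(Z))\ge\min\{1,\gamma\}$.

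*Lower level.* Replace each vertex $(a,i)$ of $Z$ by a *cell*, which we say lies over $a$. A cell consists of $r$ paths of $r$ nodes each, called *rows*. For $2\le j\le r$, join the first node of row $j$ to the first node of row $\lfloor j/2\rfloor$. This makes the first nodes a binary tree, whose root is the *hub* of the cell. Replace each edge of $Z$ by a *link*, which is a path with $r$ new inner nodes between the two hubs.

*Blocks.* For a segment $a_1,\dots,a_D$, order its cells as
$$(a_1,1),\dots,(a_1,\sigma),(a_2,1),\dots,(a_D,\sigma).$$
For each $j$, join the last node of row $j$ in each of these cells to the first node of row $j$ in the next. This gives $r$ disjoint paths over the segment, called *strands*, each with $t=D\sigma r$ nodes. Each strand is the owner set of $\omega$ blocks.

The resulting network $\mathcal G_{EB}$ is unweighted and has bounded degree. It has $m=\Theta(k\sigma r^2)=N^{\Theta(1)}$ nodes, and $\Delta=2$.

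**Theorem 7.**

*(a) The network $\mathcal G_{EB}$ has $\chi=\Theta(\chi_0)$, and every $(\varepsilon,R)$-design on it has $\chi(\mathbf W)=\Omega(B^2)$.*

*(b) Let $R=\infty$ and $2\le\Delta\le N$. There is a weighted network with $m=N^{\Theta(1)}$, $\chi=\Theta(\chi_0)$ and a single block spanned by a tree of maximum degree $\Delta$, on which every $(\varepsilon,\infty)$-design has $\chi(\mathbf W)=\Omega(B\Delta)$.*

Thus Theorem 1 is sharp, including its logarithm, when $\Delta=O(B)$. Without a per-node limit it is sharp for larger $\Delta$ as well. The proof rests on Lemmas 10 and 11 below. We first state the consequence for optimization.

By a *first-order method on a design* we mean the model of Scaman et al. (2017), applied to each block. The blocks lie in the sequence space $\ell_2$ and start at zero. A node of $\mathcal U^\ell$ forms its vectors for block $\ell$ as linear combinations of its own partial gradients in $x^\ell$ and of vectors for that block received from neighbors in $\mathcal U^\ell$. Local computation and message sizes are unlimited. Accuracy $\delta$ means that every copy is within $\delta$ of the corresponding block of the solution.

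**Corollary 8.** *Let each $\tilde f_i$ be $L$-smooth and $\mu$-strongly convex in its own variables, with $L\ge2\mu$. As $\delta\to0$, the design of Theorem 1 allows problem (1) to be solved to accuracy $\delta$ in*
$$O\Big(\sqrt{B(B+\Delta)}\,\sqrt{L/\mu}\,\ln\frac1\delta\Big)$$
*communication rounds. On $\mathcal G_{EB}$ there are such functions for which every first-order method on every $(\varepsilon,R)$-design needs $\Omega\big(B\sqrt{L/\mu}\,\ln\frac1\delta\big)$ rounds.*

The proof is in Appendix D.

**Remark 9.** Take bounded degree and $\omega=\varepsilon=1$. The network factor in the round complexity is $\sqrt\chi$ under full replication. It becomes $\Theta(\sqrt\chi\ln m)$ for $R\ge\sqrt\chi+2\log_2m$, and $\Theta(\chi+\sqrt\chi\ln m)$ for $2\log_2m\le R=O(\ln m)$. These losses are not specific to gossip, since the lower bound allows arbitrary routing inside $\mathcal U^\ell$.

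We first compute the condition number of the network.

**Lemma 10.** *It holds that $\chi(\mathbf L(\mathcal G_{EB}))=\Theta(r^2)$. Consequently $t=\Theta(B)$.*

**Proof.** The degrees are bounded, so $\lambda_{\max}=\Theta(1)$. The tent function on one link has energy $O(r)$ and squared norm $\Omega(r^3)$, and it vanishes on most nodes. Hence $\lambda_{\min}^+=O(r^{-2})$.

Conversely, let $f$ have energy $E$. By Cauchy–Schwarz along the links, its values at the hubs have energy at most $(r+1)E$ on $Z$. So $\sum_{\text{hubs }o}(f(o)-\alpha)^2=O(rE)$ for some constant $\alpha$.

Consider a cell with hub $o$. For an edge $e$ of its binary tree, let $s(e)\ge1$ be the depth of its lower end. For a node $y$ of this tree, Cauchy–Schwarz gives
$$(f(y)-f(o))^2\le\sum_{e=uv\text{ between }y\text{ and }o}2^{s(e)}(f(u)-f(v))^2 .$$
At most $2r\cdot2^{-s(e)}$ tree nodes lie below $e$. So the sum of the left side over $y$ is at most $2r$ times the energy in the cell. Cauchy–Schwarz along the rows then shows that the sum of $(f(x)-f(o))^2$ over the whole cell is $O(r^2)$ times the energy in the cell. The same bound holds for a link, with $o$ one of its ends.

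Each hub is used in this way for $O(r^2)$ nodes. Therefore $\sum_x(f(x)-\alpha)^2=O(r^2E)$, which gives $\lambda_{\min}^+=\Omega(r^{-2})$. Finally, $t=\Theta(\theta r\ln m)=\Theta(B)$. ∎

Next we show that some block gains almost nothing from its relays.

**Lemma 11.** *In every $(\varepsilon,R)$-design on $\mathcal G_{EB}$ there is a block $\ell$ such that the first and last quarters of its strand are at distance at least $t/4$ in the subgraph induced by $\mathcal U^\ell$.*

**Proof.** Consider a simple path from a cell over $a$ to a cell over $a'$. It traverses completely every link that it enters. Suppose it uses $p$ links and $p'$ strand edges. Each link moves its position in $X$ by at most $1$. Each of the $p+1$ remaining stretches moves it by at most $1+s/(\sigma r)$, where $s$ is the number of strand edges in the stretch. Hence
$$\operatorname{dist}_X(a,a')-1\le2p+\frac{p'}{\sigma r}.\tag{5}$$
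In particular, the length of the path is at least
$$rp+p'\ge\frac r2\big(\operatorname{dist}_X(a,a')-1\big).\tag{6}$$
Between the first and last quarters of a strand, the left side of (5) is at least $D/2$. For $\sigma=1$, the claim follows from (6).

Let $\sigma>1$, so that $\sigma\le\theta/(8(6+d))$. We claim that some $\mathcal U^\ell$ contains at most $D/8$ whole links. Note that inner nodes of links own no block.

- If $\theta=1/\varepsilon$, every $\mathcal U^\ell$ contains at most $\varepsilon t/r=\varepsilon\sigma D\le D/8$ links.
- If $\theta=\omega r/R$, we average over the blocks. There are at most $(6+d)k\sigma/2$ links, each contained in at most $R$ sets $\mathcal U^\ell$. There are at least $\omega rk/(2D)$ blocks. So some $\mathcal U^\ell$ contains at most $(6+d)\sigma RD/(\omega r)\le D/8$ links.

For this block, $p\le D/8$ and (5) give $p'\ge\sigma rD/4=t/4$. ∎

**Proof of Theorem 7.** (a) Apply (3) to the block from Lemma 11, with $s=\rho=t/4$ and $|\mathcal U^\ell|\le2t$. This gives $\chi(\mathbf W)\ge t^2/256=\Omega(B^2)$.

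(b) At most $D\cdot6^{20D+1}\le6Dk^{0.36}$ vertices of $X$ lie within distance $20D$ of a given segment. Since $k^{0.64}/(12D^2)\ge N\ge\Delta$, we can greedily choose $\Delta$ segments at pairwise distance greater than $20D$. Take one strand over each of them and call these strands *legs*. Add a new node $c$, joined to the first node of each leg by an edge of weight $1/\Delta$. The only block is owned by $c$ and the legs.

The proof of Lemma 10 still gives $\chi=\Theta(r^2)$. Indeed, the weighted degrees remain bounded, and $(f(c)-\alpha)^2$ is at most the average of $2(f(c)-f(x))^2+2(f(x)-\alpha)^2$ over the neighbors $x$ of $c$.

Let $\mathcal H$ be an $(\varepsilon,\infty)$-design. Since $\varepsilon\sigma\le1$, it has at most $\varepsilon(\Delta t+1)\le2\Delta rD$ relays. By (6), the legs are at pairwise distance at least $10rD$ in $\mathcal G_{EB}$, so their neighborhoods of radius $4rD$ are disjoint. A leg that is connected to another leg in $\mathcal H-c$ has at least $4rD$ relays in its neighborhood. Hence at least $\Delta/2$ components of $\mathcal H-c$ contain exactly one leg.

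Each of these components is attached to the rest of $\mathcal H$ by a single edge, which ends at $c$. The weighted degree of $c$ is at most $\lambda_{\max}=\lambda_{\max}(\mathbf L(\mathcal H))$, so one of these edges has weight at most $2\lambda_{\max}/\Delta$. Both sides of this edge have at least $t$ nodes. Testing with the indicator of one side gives $\lambda^+_{\min}\le4\lambda_{\max}/(\Delta t)$. Thus $\chi(\mathbf W)\ge\Delta t/4=\Omega(B\Delta)$. ∎

## 4. Conclusion

We determined, up to a constant factor, how the worst-case condition number of the partitioned communication matrix and the round complexity depend on the relay budget in bounded-degree networks. A constant fraction of extra copies restores the speed of full replication up to a factor $\ln m$, provided that nodes can relay about $\omega\sqrt\chi+\ln m$ blocks. The lower bounds use networks whose size is at least polynomial in the other parameters. Two cases remain open: limits $R<2\log_2m$, and the exact dependence on $\Delta\gg B$ when the per-node limit is the binding one.

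## References

- Alon, N. (2021). Explicit expanders of every degree and size. *Combinatorica*, 41.
- Aspnes, J., Azar, Y., Fiat, A., Plotkin, S., and Waarts, O. (1997). On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM*, 44.
- Bianchi, M. and Grammatico, S. (2024). Estimation Network Design framework for efficient distributed optimization. arXiv:2404.15273.
- Chezhegov, S., Novitskii, A., Rogozin, A., Parsegov, S., Dvurechensky, P., and Gasnikov, A. (2022). A general framework for distributed partitioned optimization. arXiv:2203.00681.
- Das Sarma, A., et al. (2012). Distributed verification and hardness of distributed approximation. *SIAM J. Comput.*, 41.
- Ezeunala, E. and Jiang, H. (2026). Kadison–Singer in deterministic polynomial time. arXiv:2609.17266.
- Ghaffari, M. and Haeupler, B. (2016). Distributed algorithms for planar networks II: Low-congestion shortcuts, MST, and min-cut. *SODA*.
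- Ghaffari, M., Kuhn, F., and Su, H.-H. (2017). Distributed MST and routing in almost mixing time. *PODC*.
- Gurel-Gurevich, O., Nachmias, A., and Sachdeva, S. (2026). A tight bound on localization of electrical flows. Preprint.
- Harvey, N. and Olver, N. (2014). Pipage rounding, pessimistic estimators and matrix concentration. *SODA*.
- Kahale, N. (1997). A semidefinite bound for mixing rates of Markov chains. *Random Structures & Algorithms*, 11.
- Kolla, A., Makarychev, Y., Saberi, A., and Teng, S.-H. (2010). Subgraph sparsification and nearly optimal ultrasparsifiers. *STOC*.
- Kovalev, D., Salim, A., and Richtárik, P. (2020). Optimal and practical algorithms for smooth and strongly convex decentralized optimization. *NeurIPS*.
- Kyng, R., Luh, K., and Song, Z. (2020). Four deviations suffice for rank 1 matrices. *Adv. Math.*, 375.
- Lau, L.C. and Zhou, H. (2020). A spectral approach to network design. *STOC*.
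- Lawler, G. and Narayanan, H. (2009). Mixing times and $\ell_p$ bounds for oblivious routing. *ANALCO*.
- Lubotzky, A., Phillips, R., and Sarnak, P. (1988). Ramanujan graphs. *Combinatorica*, 8.
- Marcus, A., Spielman, D., and Srivastava, N. (2015). Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 182.
- Mota, J., Xavier, J., Aguiar, P., and Püschel, M. (2015). Distributed optimization with local domains: Applications in MPC and network flows. *IEEE Trans. Automat. Control*, 60.
- Salim, A., Condat, L., Kovalev, D., and Richtárik, P. (2022). An optimal algorithm for strongly convex minimization under affine constraints. *AISTATS*.
- Scaman, K., Bach, F., Bubeck, S., Lee, Y.T., and Massoulié, L. (2017). Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*.
- Schild, A., Rao, S., and Srivastava, N. (2018). Localization of electrical flows. *SODA*.

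## Appendix A. Proof of Lemma 2

We use electrical flows, whose congestion was related to mixing times by Lawler and Narayanan (2009). The bound on $\|K\|$ is akin to Kahale's (1997) comparison of path bounds with the spectral gap, and to the localization theorem of Schild et al. (2018). Heat-kernel entropy was used for localization by Gurel-Gurevich et al. (2026).

Scale the weights so that $\mathbf L=\mathbf L(\mathcal G)$ has $\lambda_{\max}=1$. Then all weighted degrees are at most $1$, and $\lambda_{\min}^+=1/\chi$. The matrix $p_s=e^{-s\mathbf L}$ is symmetric and doubly stochastic. For an oriented edge $e=xy$ put
$$\phi_v(e)=w_e(\mathbf e_x-\mathbf e_y)^\top\mathbf L^{\dagger}\mathbf e_v=w_e\int_0^\infty\big(p_s(v,x)-p_s(v,y)\big)\,ds,\qquad K_{vx}=\sum_{e\ni x}|\phi_v(e)| .$$

The flow $\phi_u-\phi_v$ is the unit electrical flow from $u$ to $v$. It is acyclic, so it decomposes into a distribution on at most $m^2$ simple paths that uses each edge $e$ with probability $|\phi_u(e)-\phi_v(e)|$. This defines $P_{uv}$ and proves the first inequality.

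Let $\tau=2\chi\ln m$. Then $K\le K'+K''$, where
$$K'_{vx}=\sum_{e=xy}w_e\int_0^\tau|p_s(v,x)-p_s(v,y)|\,ds$$
and $K''$ is the same expression with the integral over $[\tau,\infty)$.

The entropy of $p_s(v,\cdot)$ starts at $0$ and never exceeds $\ln m$. Its derivative is
$$\sum_{e=xy}w_e\big(p_s(v,x)-p_s(v,y)\big)\big(\ln p_s(v,x)-\ln p_s(v,y)\big).$$
Since $(a-a')(\ln a-\ln a')\ge2(a-a')^2/(a+a')$ for $a,a'>0$, we get
$$\int_0^\tau\sum_{e=xy}w_e\frac{(p_s(v,x)-p_s(v,y))^2}{p_s(v,x)+p_s(v,y)}\,ds\le\frac{\ln m}2 .$$
By Cauchy–Schwarz, for every vector $z$,
$$(K'z)_v^2\le\frac{\ln m}2\int_0^\tau\sum_{e=xy}w_e\big(p_s(v,x)+p_s(v,y)\big)(z_x+z_y)^2\,ds .$$
For $z=\mathbf 1$ the right side is at most $2\tau\ln m$. For general $z$, summing over $v$ gives
$$\|K'z\|^2\le\tau\ln m\sum_{e=xy}w_e(z_x+z_y)^2\le2\tau\ln m\,\|z\|^2 .$$
So the row sums and the norm of $K'$ are at most $2\sqrt\chi\ln m$. Its column sums are at most $2\tau=4\chi\ln m$, because $\sum_v|p_s(v,x)-p_s(v,y)|\le2$.

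Finally, $|p_s(v,x)-p_s(v,y)|\le\sqrt2e^{-s/\chi}$, so every entry of $K''$ is at most $\sqrt2\chi/m^2$. Its row sums, column sums and norm are therefore at most $\sqrt2\chi/m\le\min\{2\sqrt\chi,\chi\}$. Adding the bounds for $K'$ and $K''$, and using $\ln m\ge1$, completes the proof. ∎

## Appendix B. Proof of Lemma 3

We need two facts.

**(F1)** Let $S$ be symmetric with nonnegative entries. If $\rho>\|S\|$, then $y=\sum_{i\ge0}(S/\rho)^i\mathbf 1$ is positive and satisfies $Sy\le\rho y$. Conversely, if $Sy\le\rho y$ for a positive vector $y$, then $\|S\|\le\rho$ by the Schur test.

**(F2)** For any symmetric rank-one matrices $H_i$ there are signs $s_i=\pm1$ with
$$\Big\|\sum_is_iH_i\Big\|\le13\Big\|\sum_iH_i^2\Big\|^{1/2}.$$
This form of the theorem of Marcus et al. (2015) is due to Kyng et al. (2020), with constant 4. Ezeunala and Jiang (2026, Theorem 1.1) achieve the constant 13 in polynomial time.

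By (F1), there is $y>0$ with $Q^\top Qy\le3hy$. Let $a_j$ be the indicator vector of the nodes of $P_j$. Condition it on the three events
$$\langle a_j,\mathbf 1\rangle\le12h,\qquad\langle a_j,z\rangle\le6(Qz)_j,\qquad\langle a_j,y\rangle\le6(Qy)_j .$$
By Markov's inequality, they hold together with probability at least $1/2$. Write $\Pr'$ and $\mathbb E'$ for the conditioned laws, so that $\Pr'[x\in P_j]\le2Q_{jx}$. The matrix $\Sigma=\sum_j\mathbb E'a_ja_j^\top$ then satisfies
$$\Sigma y\le12\,Q^\top Qy\le36hy,$$
and (F1) gives $\|\Sigma\|\le36h$. Any choice of conditioned outcomes satisfies the first two bounds in (4). We obtain the third by the standard method of repeated halving (cf. Harvey and Olver, 2014).

Let $\nu\ge2^{18}$ be a power of two that is at least twice the number of outcomes of each $P_j$. For each $j$ and each outcome $a$, put $\lfloor\nu\Pr'[a_j=a]\rfloor$ copies of the vector
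$$v=\big(a/\lceil6\sqrt h\rceil,\ \mathbf e_j\big)\in\mathbb R^{m+J}$$
on a list. Each has $\|v\|^2\le2$. The matrix $S=\nu^{-1}\sum vv^\top$ is positive semidefinite, and its two diagonal blocks have norm at most $1$. Hence $\|S\|\le2$. Its last $J$ diagonal entries are at least $1/2$.

As long as $\|S\|\le3$, (F2) gives signs with $\|\sum\pm vv^\top\|\le13\sqrt{6\nu}$. Keep the vectors with sign $+$ and replace $\nu$ by $\nu/2$. This changes $S$ by $\nu^{-1}\sum\pm vv^\top$, which has norm at most $32/\sqrt\nu$. Repeat until $\nu=2^{18}$. The total change is at most
$$32\cdot2^{-9}\sum_{i\ge1}2^{-i/2}<\frac14,$$
so $\|S\|\le3$ holds throughout, and the last $J$ diagonal entries stay positive.

The final list therefore contains a vector for each $j$. Choose one for each $j$. Then $\|A^\top A\|\le3\cdot2^{18}\lceil6\sqrt h\rceil^2=O(h)$. ∎

## Appendix C. Proof of Lemma 4

We weight the pieces and the paths separately, and add the weights on shared edges. For a function $f$, let $E_i$ and $E'_j$ be its energies with respect to the weights of $T_i$ and $P_j$. Its energy on $\mathcal H$ is $E=\sum_iE_i+\sum_jE_j'$.

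*Weights on the pieces.* Mark the endpoints of the paths. Each $S_i$ contains at most $d$ marked nodes. For an edge $e$ of $T_i$, let $n_e\le3b$ be the number of nodes of $T_i$ below it. Give $e$ the weight
$$c_e=\begin{cases}1/\Delta,&\text{if }e\text{ touches }o_i,\\ 1,&\text{otherwise, if a marked node of }S_i\text{ is below }e,\\ n_e/(3b),&\text{otherwise.}\end{cases}$$
Consider a node, and recall that it lies in at most one $S_i$. The edge to its parent has weight at most $1$. The edges to its children, of the three kinds, have total weights at most $1$, $d$ and $1$. So its weighted degree is at most $d+3$.

For $v\in S_i$, Cauchy–Schwarz along the tree path from $v$ to $o_i$ gives
$$(f(v)-f(o_i))^2\le\Big(\sum_e\frac{n_e}{c_e}\Big)\sum_{e=xy}\frac{c_e}{n_e}(f(x)-f(y))^2 .$$
The first factor is at most $3b(3b+\Delta)$, and each edge $e$ occurs for exactly $n_e$ nodes $v$. Hence
$$\sum_{v\in S_i}(f(v)-f(o_i))^2\le3b(3b+\Delta)E_i.\tag{7}$$
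For a marked node $u\in S_i$, the path to $o_i$ has resistance $\sum_e1/c_e\le3b+\Delta$. Hence
$$(f(u)-f(o_i))^2\le(3b+\Delta)E_i.\tag{8}$$
For a single piece, (7) and the degree bound already prove the lemma.

*Weights on the paths.* Let $\rho=2\|A\|^2=O(b)$. By (F1), there is $\xi>0$ with $AA^\top\xi\le\rho\xi$. Put $\eta=A^\top\xi$, and let $P_j$ give each of its edges $xy$ the weight $\xi_j/(\eta_x+\eta_y)$.

The paths add at most $\sum_{j:\,x\in P_j}2\xi_j/\eta_x\le2$ to the weighted degree of a node $x$. Therefore $\lambda_{\max}(\mathbf L(\mathcal H))\le2(d+5)$. The resistance of $P_j$ is at most $2(A\eta)_j/\xi_j\le2\rho$, so
$$(f(x)-f(y))^2\le2\rho E_j'\qquad\text{for all }x,y\in P_j.\tag{9}$$

*The spectral gap.* For an edge $j=\{i,i'\}$ of $\mathcal F_k$, (8) and (9) give
$$(f(o_i)-f(o_{i'}))^2=O(b+\Delta)\,(E_i+E_{i'}+E_j').$$
Sum over $j$ and use the degree bound and the spectral gap of $\mathcal F_k$. With $\alpha$ the mean of the values $f(o_i)$, we obtain
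$$\sum_i(f(o_i)-\alpha)^2=O(b+\Delta)\,E.\tag{10}$$
By (7) and (10), the sum of $(f(x)-\alpha)^2$ over the tree is $O(b(b+\Delta))E$. For a node $x$ of a path $P_j$ that starts in $S_i$, (8) and (9) give
$$(f(x)-\alpha)^2\le O(b+\Delta)(E_j'+E_i)+3(f(o_i)-\alpha)^2 .$$
Each path has at most $2b$ nodes, and at most $d$ paths start in each $S_i$. So the sum over all paths is also $O(b(b+\Delta))E$. Since $f$ was arbitrary, the bound on $\lambda_{\min}^+$ follows. ∎

## Appendix D. Proof of Corollary 8

Let $\kappa=L/\mu$.

*Upper bound.* The function $F$ does not depend on the relays' copies, so we first restore strong convexity. Chebyshev acceleration (Scaman et al., 2017) gives a polynomial $\mathbf P$ in $\mathbf W$ of degree $O(\sqrt{\chi(\mathbf W)})$, with the same kernel as $\mathbf W$ and with nonzero eigenvalues in $[1/2,3/2]$.

Write $\mathbf x=\mathbf u+\mathbf y$ with $\mathbf u\in\ker\mathbf W$ and $\mathbf y\perp\ker\mathbf W$. Let the subscript "own" denote restriction to the owners' copies. Since $|\mathcal U^\ell|\le2|\mathcal V^\ell|$,
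$$\|\mathbf x\|^2\le2\|\mathbf u_{\rm own}\|^2+\|\mathbf y\|^2\le4\|\mathbf x_{\rm own}\|^2+5\|\mathbf y\|^2\le10\big(\|\mathbf x_{\rm own}\|^2+\mathbf x^\top\mathbf P\mathbf x\big).$$
Thus $F(\mathbf x)+\frac\mu2\mathbf x^\top\mathbf P\mathbf x$ is $(\mu/10)$-strongly convex and $(L+2\mu)$-smooth. It equals $F$ on the feasible set of (2), and its gradient costs $O(\sqrt{\chi(\mathbf W)})$ rounds.

The method of Salim et al. (2022), applied to the constraint $\mathbf W^{1/2}\mathbf x=0$, minimizes such a function with $O(\sqrt\kappa\ln\frac1\delta)$ gradients and $O(\sqrt{\kappa\chi(\mathbf W)}\ln\frac1\delta)$ multiplications by $\mathbf W$. Theorem 1 now gives the stated bound.

*Lower bound.* We split Nesterov's function as in Scaman et al. (2017). Each local objective is a sum of one term for each block that the node owns. For a block $x=(x_1,x_2,\dots)$, put $x_0=1$ and give every owner the term $\frac\mu2\sum_{s\ge1}x_s^2$. Owners in the first quarter of the strand add
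$$\frac{L-\mu}4\sum_{s\ge0\text{ even}}(x_s-x_{s+1})^2,$$
and owners in the last quarter add the same sum over odd $s$. All local objectives are then $L$-smooth and $\mu$-strongly convex in their own variables.

The minimizer is $x_s=q^s$, where $q\in(0,1)$ solves $q+q^{-1}-2=8/(\kappa-1)$. Since $\ln^2q\le q+q^{-1}-2$ and $\kappa\ge2$, we have $\ln(1/q)\le4/\sqrt\kappa$.

Take the block from Lemma 11. Coordinate $s+1$ can first become nonzero only at a node where coordinate $s$ is already nonzero. That node must lie in the first quarter if $s$ is even, and in the last quarter if $s$ is odd. So every coordinate after the first takes at least $t/4$ further rounds.

After $T$ rounds, all coordinates beyond $1+4T/t$ vanish, and every copy of this block has error at least $q^{2+4T/t}$. Accuracy $\delta$ therefore requires
$$T\ge\frac t4\Big(\frac{\sqrt\kappa}4\ln\frac1\delta-2\Big),$$
and $t=\Theta(B)$ by Lemma 10. ∎
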